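\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsthm,amsmath,amssymb,bbm}
\usepackage[round]{natbib}
\usepackage[title]{appendix}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}

\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Av}{\mathbb{A}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\PA}{\mathrm{PA}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\ham}{\mathrm{ham}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\mathrm{d}}
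\newcommand{\one}{\mathbbm{1}}
\newcommand{\rb}{\bar\rho_n}

\begin{document}
\allowdisplaybreaks

\title{\bf Minimax Private Model Checking for Additive Noise DAGs with Bounded Data and Low Smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A causal graph with additive noise is checked by testing whether its regression residuals are jointly independent. The minimax theory of private independence tests treats these residuals as observed, although they depend on unknown regression functions. We determine the minimax separation rate when the regression functions are unknown.

We consider variables in $[0,1]$ and a fixed directed acyclic graph (DAG) of maximal in-degree $p$. The parent vectors have bounded densities, and the regression functions lie in a known H\"older ball of order $s\le 1$. Separation is the largest Gaussian-kernel HSIC between a residual and the preceding variables. Null distributions satisfy a regularity condition, which is automatic for complete DAGs and for sufficiently smooth noise densities. Put $\xi=\min\{1,\epsilon+\log(1/(1-\delta))\}$. For fixed error probabilities, $n\xi\ge1$ and $s\ne p/4$, the rate under $(\epsilon,\delta)$-differential privacy is
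\[
\frac1{\sqrt n}+\frac1{n\xi}+\Big(\frac1{n^2\xi}\Big)^{s/p}.
\]
At $s=p/4$ our bounds differ by at most a factor $\log n$. The last term is the price of the unknown regression functions, and it appears to be new even without privacy. The rate is attained by a polynomial-time test that protects the raw records and has valid level in finite samples. The test combines a local estimate of the residual HSIC with a second statistic that is large whenever that estimate is badly biased.
\end{abstract}

\section{Introduction}

In an additive noise model, every variable equals a function of its parents in a directed acyclic graph (DAG) plus a noise term, and the noise terms are jointly independent. These models are a standard tool of causal discovery, because a wrong graph typically leaves dependence among the residuals \citep{Hoyer2009,Peters2014,Buhlmann2014}. A candidate graph is therefore checked in two steps. One regresses each variable on its parents, and then tests the residuals with the Hilbert--Schmidt independence criterion (HSIC) of \citet{Gretton2005} or its $d$-variable version dHSIC \citep{Pfister2018}.

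The records in such studies are often confidential, which calls for differentially private (DP) tests \citep{Dwork2006}. Building on \citet{KimSchrab2026}, \citet{Liu2025} constructed a private permutation test for dHSIC. They proved that it attains the minimax separation rate $n^{-1/2}+(n\xi)^{-1}$, where $\xi$ is the privacy budget. In particular, privacy does not affect the rate when $\xi\gtrsim n^{-1/2}$. Their main application is to check DAGs from fitted residuals.

That application lies outside the theory. Replacing one record can move every fitted residual, so the sensitivity bound does not apply. Fitted residuals lack the permutation invariance on which validity rests. Finally, the error of a nonparametric regression is much larger than $n^{-1/2}$. We call $n^{-1/2}+(n\xi)^{-1}$ the \emph{oracle rate}, since it is what an analyst who knew the regression functions could achieve. The question of this paper is what can be achieved without that knowledge.

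Several lines of work are close to this question. Without privacy, asymptotic tests of independence between errors and covariates were given by \citet{Einmahl2008} using differences of responses, by \citet{Sen2014} in linear models, and by \citet{Wornbard2026} using a debiased kernel statistic. The minimax effect of an unknown mean has been studied for variance estimation \citep{Wang2008,Shen2020} and for heteroskedasticity testing \citep{Kotekal2025}. A change of regime at smoothness equal to a quarter of the dimension is familiar from such problems and from \citet{Robins2009}. Under privacy, \citet{Kusner2016} privatized scores for choosing between cause and effect, and \citet{Kalemaj2024} gave a regression-based test of conditional independence. Recent private minimax results for two-sample and Wasserstein testing \citep{Kim2026,Lee2026} involve no regression function. We know of no minimax rate for checking the additive noise model itself, with or without privacy.

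We obtain this rate for data in $[0,1]^d$ with bounded parent densities and $s$-H\"older regression functions, where $s\le1$. The null distributions satisfy the regularity condition (R) of Section~\ref{sec_model}, and the error probabilities are fixed. Separation is measured by the largest Gaussian-kernel HSIC between a residual and the variables that precede it. In this setting our contributions are the following.
\begin{itemize}
\item \textbf{The Minimax Rate.} If the maximal in-degree is $p$, $n\xi\ge1$ and $s\ne p/4$, the minimax separation is of order $n^{-1/2}+(n\xi)^{-1}+(n^2\xi)^{-s/p}$, with no logarithmic gap. Without privacy it is $n^{-1/2}+n^{-2s/p}$. At $s=p/4$ we determine it up to a factor $\log n$.

\item \textbf{A Test That Monitors Its Own Bias.} The natural estimate of the residual HSIC has a small bias under the null. Under an alternative, its bias can be large enough to hide the signal. We show that this forces a conditional distribution to be rough at some scale, and that such roughness can be detected privately. The resulting test is private for every dataset, has valid level in finite samples, and runs in polynomial time.

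\item \textbf{Interaction of Privacy and Smoothness.} When $s\ge p/3$, the oracle rate is attained at every privacy level. This covers Lipschitz regression functions with up to three parents. When $s<p/3$, the rule that privacy is free for $\xi\gtrsim n^{-1/2}$ fails. When $s<p/4$, every budget $\xi\to0$ worsens the rate.
\end{itemize}

Section~\ref{sec_model} formulates the problem, and Section~\ref{sec_test} constructs the test. Section~\ref{sec_minimax} gives its uniform power and the lower bound. Section~\ref{sec_disc} discusses limitations. All proofs are in the Appendix.

\emph{Notations.} We write $[d]=\{1,\dots,d\}$, $Pg=\int g\,\dd P$, and $d_{\ham}$ for the Hamming distance between datasets. A superscript $j$ or $l$ indexes a node. Throughout,
\[
\xi:=\min\{1,\ \epsilon+\log(1/(1-\delta))\},\qquad \epsilon\in(0,\infty],\quad \delta\in[0,1),
\]
and $\epsilon=\infty$ means no privacy constraint. Constants $C$, and those implicit in $\lesssim$ and $\asymp$, depend only on the parameters $d,s,L,L_1,M,\nu$ introduced below. In statements about the minimax separation they may also depend on $\alpha$ and $\beta$.

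\section{Model Checking via Residual HSIC}\label{sec_model}

\subsection{Hypotheses}

Let $\cG$ be a DAG on $[d]$, labelled so that the parent set of node $j$ satisfies $\PA^j\subset[j-1]$. Let $p=\max_j|\PA^j|\ge1$. We observe an i.i.d.\ sample $\cX_n=(\bX_1,\dots,\bX_n)$ from the law $P$ of $\bX=(X^1,\dots,X^d)\in[0,1]^d$. The parent vector, the predecessor vector, the regression function and the residual of node $j$ are
\[
W^j=(X^l)_{l\in\PA^j},\quad Z^j=(X^1,\dots,X^{j-1}),\quad f^j(w)=\E[X^j\mid W^j=w],\quad N^j=X^j-f^j(W^j).
\]
Fix $s\in(0,1]$, $L\ge1$, $L_1\ge1$ and $M\ge2$. The model $\cP$ consists of all $P$ such that, for every node $j$ with parents, the following hold.
\begin{itemize}
\item[(A1)] $W^j$ has a Lebesgue density bounded by $M$.
\item[(A2)] $f^j$ has a version on the unit cube, with values in $[0,1]$, such that $|f^j(w)-f^j(w')|\le L\|w-w'\|_\infty^s$.
\end{itemize}
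The parent densities are unknown. They need not be smooth or bounded away from zero.

The null class $\cP_0$ consists of all $P\in\cP$ for which $N^1,\dots,N^d$ are jointly independent and the following condition holds. Here $\mathsf W$ is the $1$-Wasserstein distance for $\|\cdot\|_\infty$.
\begin{itemize}
\item[(R)] For every node $j$ with parents there is $G^j\ge0$ with $\E[G^j(W^j)^{16}]\le L_1$ such that, for $w,w'$ outside a $P_{W^j}$-null set,
\[
\mathsf W\big(P_{Z^j\mid W^j=w},\,P_{Z^j\mid W^j=w'}\big)\le\{G^j(w)+G^j(w')\}\,\|w-w'\|_\infty^s .
\]
\end{itemize}
Smoothness conditions of this kind are common in conditional independence testing \citep{Neykov2021}. We do not impose (R) on the alternatives. It holds in the following two basic cases.

\begin{proposition}[Sufficient Conditions for (R)]\label{prop_R}
Let $P\in\cP$ have jointly independent residuals.\\
(i) If $\cG$ is complete, that is, $\PA^j=[j-1]$ for all $j$, then (R) holds.\\
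(ii) For any $\cG$, suppose that each $N^l$ has a density $g_l$ such that $g_l^{1/16}$ is $L_0$-Lipschitz on $\mathbb R$. Then (R) holds with $L_1$ depending only on $d$, $L$ and $L_0$.
\end{proposition}

Case (i) is the problem of checking a causal order. It includes the bivariate cause--effect problem.

\subsection{Separation and Privacy}

We use Gaussian kernels $\exp\{-\|x-x'\|_2^2/(2\nu^2)\}$ with a fixed bandwidth $\nu>0$. Their spectral measure on $\mathbb R^q$ is $\Lambda_q=N(0,\nu^{-2}I_q)$. Let $\varphi^j(t,u)=\E\exp(\ii tN^j+\ii\langle u,Z^j\rangle)$. The HSIC of $N^j$ and $Z^j$, in its unsquared form, is \citep{Sriperumbudur2010}
\[
H^j=\|\Gamma^j\|_{L_2(\Lambda_1\otimes\Lambda_{j-1})},\qquad \Gamma^j(t,u)=\varphi^j(t,u)-\varphi^j(t,0)\varphi^j(0,u).
\]
We measure lack of fit by
\[
D(P)=\max_{2\le j\le d}H^j,\qquad\text{and set}\qquad \cP_1(\rho)=\{P\in\cP:D(P)\ge\rho\}.
\]
The vectors $Z^j$ and $(N^1,\dots,N^{j-1})$ determine each other. Hence $D(P)=0$ exactly when the residuals are jointly independent. For $d=2$, $D(P)$ equals the dHSIC of the residuals.

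A randomized algorithm $\mathcal M$ is $(\epsilon,\delta)$-DP if $\mathbb P\{\mathcal M(\cX_n)\in S\}\le e^\epsilon\,\mathbb P\{\mathcal M(\tilde\cX_n)\in S\}+\delta$ for all events $S$ and all datasets with $d_{\ham}(\cX_n,\tilde\cX_n)\le1$. Let $\Phi_{\alpha,\epsilon,\delta}$ be the set of $(\epsilon,\delta)$-DP tests $\phi$ with $\sup_{P\in\cP_0}\E_P\phi\le\alpha$. For $\alpha,\beta>0$ with $\alpha+\beta<1$, define
\[
\rho_\phi=\inf\big\{\rho>0:\E_P[1-\phi]\le\beta\text{ for all }P\in\cP_1(\rho)\big\},\qquad
\rho^*=\inf_{\phi\in\Phi_{\alpha,\epsilon,\delta}}\rho_\phi .
\]
Our benchmark rates are
\begin{equation}\label{eq_rate}
\rho_n=\frac1{\sqrt n}+\frac1{n\xi}+\Big(\frac1{n^2\xi}\Big)^{s/p},\qquad
\rb=\rho_n+\one(s=p/4)\frac{\log n}{\sqrt n}.
\end{equation}
From now on we assume $n\ge11$ and $n\xi\ge1$. Otherwise $\rho_n$ is bounded away from zero, while $D(P)\le1$ always.

\section{Differentially Private Model Checking}\label{sec_test}

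We construct two statistics for each node $j\ge2$. We drop the superscript $j$ and write $Y=X^j$. If the node has fewer than $p$ parents, we append independent uniform coordinates to $W$ in each record, so that $W\in[0,1]^p$. This preserves (A1), (A2) and (R). The appended coordinates are generated independently of the data, and privacy will hold for each of their values. Put
\[
\gamma=\min\{s/p,\,1/3\}.
\]

\subsection{Window Statistics}

Let $\tau(w)\in[0,1]$ be obtained by interleaving the binary digits of the $p$ coordinates of $w$, and set $U=\tau(W)$. Let $\cC_\ell$ be the partition of $[0,1]$ into dyadic intervals of length $2^{-\ell}$, which we call \emph{cells}. Up to a null set, the preimage of a cell is a box of volume $2^{-\ell}$ whose sides are at most $2^{1-\ell/p}$. Thus $U$ has a density bounded by $M$. Moreover, for $w,w'$ outside a null set,
\begin{equation}\label{eq_cell}
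\tau(w),\tau(w')\text{ lie in one cell of }\cC_\ell\quad\Longrightarrow\quad\|w-w'\|_\infty^s\le2\cdot2^{-\ell\gamma}.
\end{equation}

Sort the records by $U$, breaking ties by index, to get $\bX_{(1)},\dots,\bX_{(n)}$. Let $h$ be a function of at most $m$ records. Let $\bar h$ be its average over all ordered choices of distinct arguments among $m$ given records. We define
\[
S_m[h]=\frac1n\sum_{i=0}^{n-m}\bar h\big(\bX_{(i+1)},\dots,\bX_{(i+m)}\big).
\]
Each record enters at most $m$ windows, whatever the data. This gives a small sensitivity. Also, the records in a window are i.i.d.\ given the two order statistics that enclose it. This is the classical device of statistically equivalent blocks \citep{Tukey1947}, and it spares us from estimating the parent density.

\subsection{Estimating the Residual HSIC}

Let $\cH$ be the complex $L_2$ space of the probability measure $\Lambda_1\otimes\frac12(\Lambda_{j-1}+\delta_0)$, where $\delta_0$ is the point mass at zero. This point mass lets the norm of $\cH$ control the marginal $\varphi(\cdot,0)$ as well. For $r\ge0$ and a record $x$ with components $y$ and $z$, put
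\[
\lambda_r^2=\int t^{2r}\dd\Lambda_1=\frac{(2r-1)!!}{\nu^{2r}},\qquad b_r=\frac{\lambda_r}{r!},\qquad
\psi_r(x)(t,u)=\frac{(-\ii t)^r}{\lambda_r}\,e^{\ii ty+\ii\langle u,z\rangle}.
\]
Then $\|\psi_r(x)\|_\cH=1$ and $b_r\le(\sqrt2/\nu)^r/\sqrt{r!}$. In particular $\sum_rb_re^r<\infty$, so $b_r$ is summable against every polynomial in $r$. Expanding $e^{-\ii tf(W)}$ gives
\begin{equation}\label{eq_series}
\varphi=\sum_{r\ge0}b_r\theta_r,\qquad\theta_r=\E[\psi_r(\bX)f(W)^r].
\end{equation}
We replace $f(W)^r$ by the product of $r$ neighbouring responses. With $m_r=r+8$ and $r_n=\lfloor\log n\rfloor$, let
\[
\hat\theta_r=S_{m_r}\big[\psi_r(x_0)\,y_1\cdots y_r\big],\qquad\hat\varphi=\sum_{r=0}^{r_n}b_r\hat\theta_r .
\]
Let $\hat\varphi_Z$ be the empirical characteristic function of $Z$. Our estimate of $H$ is
\begin{equation}\label{eq_H}
\hat H=\|\hat\Gamma\|_{L_2(\Lambda_1\otimes\Lambda_{j-1})},\qquad\hat\Gamma(t,u)=\hat\varphi(t,u)-\hat\varphi(t,0)\hat\varphi_Z(u).
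\end{equation}

\subsection{Monitoring the Bias}

We first explain the idea. The leading bias of $\hat\theta_r$ is an average of within-window covariances between $\psi_r(\bX)$ and $f(W)^r$. In a typical window, $f$ varies by $n^{-\gamma}$. Under the null, $\E[\psi_r(\bX)\mid W]$ varies just as little, and the bias is of order $n^{-2\gamma}$. Under an alternative, $\E[\psi_r(\bX)\mid W]$ may oscillate strongly, and the bias bound deteriorates to $n^{-\gamma}$. But a strong oscillation is itself evidence against the null, so we test for it.

For each scale $\ell$, define
\[
\hat R_{r,\ell}=S_{m_r}\Big[\one\{\tau(w_1),\tau(w_2)\text{ lie in one cell of }\cC_\ell\}\ \mathrm{Re}\big\langle\psi_r(x_1)-\psi_r(x_3),\,\psi_r(x_2)-\psi_r(x_4)\big\rangle_\cH\Big].
\]
Four-point statistics within bins are used for conditional independence by \citet{Canonne2018} and \citet{Neykov2021}. Combining dyadic scales is standard in Wasserstein testing \citep{DoBa2011}. We use these two ideas to bound the bias of another statistic. Let $J=\lceil\log_2(n^2\xi)\rceil$ and
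\begin{equation}\label{eq_weights}
q_\ell=\min\{1,n2^{-\ell}\},\qquad a_\ell=\frac{2^{\ell(1/2-\gamma)}}{\sqrt n},\qquad
\sigma_\ell=q_\ell n^{-2\gamma}+\sqrt{\frac{q_\ell}n}+\frac1{n\xi}.
\end{equation}
The three parts of $\sigma_\ell$ correspond to the null mean, the standard deviation and the privacy noise of $\hat R_{r,\ell}$. The \emph{roughness statistic} is
\begin{equation}\label{eq_Q}
\hat Q=\sum_{r=0}^{r_n}b_rm_r^2\sum_{\ell=1}^Ja_\ell\,\sigma_\ell^{-1/2}\hat R_{r,\ell}.
\end{equation}

The next two propositions are the core of the paper.

\begin{proposition}[Roughness Controls Bias]\label{prop_bias}
For every $P\in\cP$, we have $\E\hat Q\ge0$ and
\[
\|\E\hat\varphi-\varphi\|_\cH\le C(\rb+\E\hat Q).
\]
\end{proposition}

\begin{proposition}[Roughness Under the Null]\label{prop_null}
For every $P\in\cP_0$, we have $\E\hat Q\le C\rb$.
\end{proposition}

\subsection{The Private Test}

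Our test statistic is $T=\sum_{j=2}^d(\hat H^j+\hat Q^j)$.

\begin{proposition}[Sensitivity]\label{prop_sens}
There is a constant $C_0$ such that $|T(\cX_n)-T(\tilde\cX_n)|\le C_0\xi\rb$ for all datasets in $([0,1]^d)^n$ with $d_{\ham}(\cX_n,\tilde\cX_n)\le1$.
\end{proposition}

Algorithm~\ref{alg} adds Laplace noise to $T$ and compares the result with a threshold. We denote this test by $\phi_\cG$. The constant $C_1$ is fixed in \eqref{eq_C1}.

\begin{algorithm}[ht]
\caption{Differentially Private DAG Check}\label{alg}
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}
\begin{algorithmic}[1]
\REQUIRE Data $\cX_n$, DAG $\cG$, level $\alpha$, privacy parameters $\epsilon,\delta$, and $s,L,L_1,M,\nu$.
\ENSURE Whether $\cG$ is rejected.
\FOR{$j=2,\dots,d$}
\STATE Sort the records by $\tau(W^j)$.
\STATE Compute $\hat H^j$ by \eqref{eq_H} and $\hat Q^j$ by \eqref{eq_Q}.
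\ENDFOR
\STATE Draw a standard Laplace variable $\zeta$ and set $\tilde T\gets\sum_j(\hat H^j+\hat Q^j)+C_0\rb\zeta$.
\RETURN $\one(\tilde T>C_1\rb/\alpha)$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Properties of $\phi_\cG$]\label{th_prop}
Let $n\ge11$, $n\xi\ge1$ and $\alpha\in(0,1)$.\\
(i) (Privacy) Both $\tilde T$ and $\phi_\cG$ are $(\epsilon,\delta)$-DP on $([0,1]^d)^n$, with no distributional assumption.\\
(ii) (Validity) $\sup_{P\in\cP_0}\E_P\phi_\cG\le\alpha$.
\end{theorem}

The estimate $\hat\varphi$ is a linear combination of the $n(r_n+1)$ features $\psi_r(\bX_i)$. Its coefficients are normalized sums of elementary symmetric polynomials of the responses in a window. Inner products of features are explicit in terms of derivatives of the Gaussian kernel. Hence the test needs a number of arithmetic operations and kernel evaluations that is polynomial in $n$.

\section{Uniform Power and Minimax Optimality}\label{sec_minimax}

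\subsection{Upper and Lower Bounds}

\begin{theorem}[Minimum Separation of $\phi_\cG$]\label{th_upper}
In the setting of Section~\ref{sec_model}, with $s\in(0,1]$, $n\ge11$ and $n\xi\ge1$,
\[
\rho_{\phi_\cG}\le C(\alpha^{-1}+\beta^{-1})\,\rb .
\]
\end{theorem}

\begin{theorem}[Minimax Lower Bound]\label{th_lower}
In the same setting, let $\alpha+\beta<1$. For every DAG of maximal in-degree $p\ge1$, we have $\rho^*\gtrsim\rho_n$.
\end{theorem}

For the third term of $\rho_n$, we let the mean and the shape of the noise oscillate together, with random signs, on a grid of about $n^2\xi$ cubes. Each oscillation averages to zero, so a single record looks as if it came from the null. Their product does not average to zero, and it appears in the law of the residual. The coupling step of the proof follows \citet{Acharya2018}.

\begin{corollary}[Minimax Rate]\label{cor}
In the same setting, for fixed $\alpha,\beta$ with $\alpha+\beta<1$ and for $s\ne p/4$,
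\[
\rho^*\asymp\frac1{\sqrt n}+\frac1{n\xi}+\Big(\frac1{n^2\xi}\Big)^{s/p}.
\]
Without privacy, $\rho^*\asymp n^{-1/2}+n^{-2s/p}$. For $s=p/4$, we have $\rho_n\lesssim\rho^*\lesssim\rho_n+n^{-1/2}\log n$.
\end{corollary}

\subsection{Privacy Regimes}

We record three consequences of Corollary~\ref{cor} for $s\neq p/4$.

First, the sample size needed to detect a small separation $\rho$ is of order
\[
\frac1{\rho^2}+\frac1{\rho\xi}+\sqrt{\frac{\rho^{-p/s}}{\xi}}.
\]
The metric entropy of the H\"older ball at accuracy $\rho$ is of order $\rho^{-p/s}$. So the unknown regression functions enter only through the square root of their entropy.

Second, let $\xi=n^{-a}$ with $0\le a<1$. The oracle rate is attainable if and only if
\[
\frac sp\ \ge\ \frac{\min\{1/2,\,1-a\}}{2-a}.
\]
The required smoothness is not monotone in the privacy level. It rises from $p/4$ at $a=0$ to $p/3$ at $a=1/2$, and then decreases.

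Third, privacy leaves the non-private rate unchanged if and only if
\[
\xi\gtrsim
\begin{cases}
n^{-1/2}, & s\ge p/3,\\
n^{p/(2s)-2}, & p/4<s<p/3,\\
1, & s<p/4.
\end{cases}
\]
Only the first case agrees with the boundary that \citet{Liu2025} found for observed variables. For example, Lipschitz regression functions with $p=5$ give the rate $n^{-2/5}\xi^{-1/5}+(n\xi)^{-1}$.

\section{Conclusion and Discussion}\label{sec_disc}

We have determined how well an additive noise DAG can be checked, with or without privacy, in the model of Section~\ref{sec_model}. The unknown regression functions add the term $(n^2\xi)^{-s/p}$ to the rate of private independence testing. The optimal test does not need an accurate estimate of the residual dependence under every alternative. It only needs to detect when its estimate may be inaccurate.

The results have several limitations. The data are bounded, which excludes exactly Gaussian noise. The threshold depends on the class parameters through conservative constants, and we make no claim about empirical performance. A logarithmic gap remains at $s=p/4$. For $p\le3$, Lipschitz regression functions already give the oracle rate, but for $p\ge4$ we do not treat smoothness above one. For $d>2$ we measure separation node by node, and not by the dHSIC of the whole residual vector. Finally, faster rates may be possible if the regression functions are additive, or if the noise law varies smoothly under the alternative.

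\newpage
\begin{appendices}

\section{Overview of Appendix}

Appendix~\ref{app_proofs} proves the results of the main text. It uses three lemmas from Appendix~\ref{app_lemmas}, which concern the windows, their stability, and the weights \eqref{eq_weights}.

The following notation is used throughout. Fix a node and a window size $m$ with $8\le m<n$. Since $n\ge11$, all sizes $m_r$ with $r\le r_n$ are in this range. Set $U_{(0)}=0$ and $U_{(n+1)}=1$. The $i$th window is enclosed by the open interval $I_i=(U_{(i)},U_{(i+m+1)})$. For a function $F$ of an interval, put
\[
\Av[F(I)]=\frac1n\sum_{i=0}^{n-m}\E F(I_i).
\]
This is integration against a measure of total mass at most one. For an interval $I$ we use the following symbols.
\begin{itemize}
\item $P(I)$ is the probability that $U\in I$, and $P_I$ is the law of a record given $U\in I$.
\item $v(I)$ is the length of the smallest cell containing $I$.
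\item $\kappa_\ell(I)$ is the number of cells of $\cC_\ell$ that meet $I$ without containing it.
\end{itemize}
Finally, let $A_n=\sum_{\ell=1}^Ja_\ell\sigma_\ell^{1/2}$.

\section{Technical Proofs}\label{app_proofs}

\subsection{Proof of Proposition~\ref{prop_R}}
\begin{proof}
In case (i), $Z^j=W^j$. The Wasserstein distance in (R) is then $\|w-w'\|_\infty\le\|w-w'\|_\infty^s$, and we take $G^j=1/2$.

In case (ii), $Z^j$ has density $\pi(z)=\prod_{l<j}g_l(z^l-f^l(w^l))$ on the unit cube. Each $g_l$ vanishes outside $[-1,1]$, so $g_l^{1/16}\le L_0$. Hence $\pi^{1/16}$ is $s$-H\"older with a constant depending only on $d,L,L_0$. In this proof, $C$ depends only on these three numbers.

Write $z=(w,z')$ and let $\pi_W$ be the density of $W^j$. Suppose $\pi_W(w)\ge\pi_W(w')>0$. For $a,b\ge0$ we have $|a^{16}-b^{16}|\le16|a-b|(a^{15}+b^{15})$. With Jensen's inequality, this gives
\[
\int|\pi(w,z')-\pi(w',z')|\,\dd z'\le C\|w-w'\|_\infty^s\,\pi_W(w)^{15/16}.
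\]
The $L_1$ distance between the two conditional densities of $z'$ is at most $2/\pi_W(w)$ times the left-hand side. A maximal coupling therefore bounds the distance in (R) by
\[
\|w-w'\|_\infty+C\|w-w'\|_\infty^s\,\pi_W(w)^{-1/16}.
\]
We take $G^j=1+C\pi_W^{-1/16}$. Its sixteenth moment is bounded because $\E[\pi_W(W^j)^{-1}]\le1$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop_bias}}
\begin{proof}
Fix $r\le r_n$. Write $m=m_r$, $\psi=\psi_r$, $F=f(W)^r$ and $\|\cdot\|=\|\cdot\|_\cH$. For a cell $c$, let
\[
V_I(c)=P_I\big[\one(U\in c)(\psi-P_I\psi)\big].
\]
We apply Lemma~\ref{lem_win}(i) and split the indicator in $\hat R_{r,\ell}$ over the cells. Since the pairs $(x_1,x_3)$ and $(x_2,x_4)$ are independent, we get
\begin{equation}\label{eq_R}
R_{r,\ell}:=\E\hat R_{r,\ell}=\Av\Big[\sum_{c\in\cC_\ell}\|V_I(c)\|^2\Big]\ge0 .
\end{equation}
In particular, $\E\hat Q\ge0$.

\textbf{Step 1 (Reduction to local covariances).} The event $\{U\in I\}$ depends only on $W$, so $P_IY=P_If$. Lemma~\ref{lem_win}(i) and (ii) give
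\[
\E\hat\theta_r=\Av\big[P_I\psi\,(P_If)^r\big],\qquad\big\|\theta_r-\Av[P_I(\psi F)]\big\|\le2m/n .
\]
We decompose
\[
P_I(\psi F)-P_I\psi\,(P_If)^r=P_I[(\psi-P_I\psi)F]+P_I\psi\,\{P_IF-(P_If)^r\}.
\]
Since $0\le f\le1$, Taylor's formula, (A2) and \eqref{eq_cell} yield
\[
|P_IF-(P_If)^r|\le r^2\,\Var_{P_I}(f)\le4L^2r^2v(I)^{2\gamma}.
\]
Lemma~\ref{lem_win}(v) applies because $2\gamma<1$. It gives
\begin{equation}\label{eq_step1}
\|\E\hat\theta_r-\theta_r\|\le Cm^3n^{-2\gamma}+\Av\big[\|P_I[(\psi-P_I\psi)F]\|\big].
\end{equation}

\textbf{Step 2 (Decomposition over scales).} Let $F_\ell$ be the value of $f(\cdot)^r$ at the centre of the level-$\ell$ box that contains $W$. By (A2), almost surely $|F-F_\ell|\le2Lr2^{-\ell\gamma}$. The function $F_0$ is constant. The difference $F_\ell-F_{\ell-1}$ is constant on each cell of $\cC_\ell$, and its absolute value is at most $Cr2^{-\ell\gamma}$. Writing
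\[
F=F_0+\sum_{\ell=1}^J(F_\ell-F_{\ell-1})+(F-F_J),
\]
we obtain
\begin{equation}\label{eq_step2}
\|P_I[(\psi-P_I\psi)F]\|\le Cm\Big\{2^{-J\gamma}+\sum_{\ell=1}^J2^{-\ell\gamma}\sum_{c\in\cC_\ell}\|V_I(c)\|\Big\}.
\end{equation}
The vector $V_I(c)$ vanishes if $c$ misses $I$ or contains $I$. So at most $\kappa_\ell(I)$ terms of the inner sum are nonzero. The Cauchy--Schwarz inequality, \eqref{eq_R} and Lemma~\ref{lem_win}(iv) give
\begin{equation}\label{eq_cs}
2^{-\ell\gamma}\,\Av\Big[\sum_{c\in\cC_\ell}\|V_I(c)\|\Big]\le2^{-\ell\gamma}\,\Av[\kappa_\ell(I)]^{1/2}R_{r,\ell}^{1/2}\le2\sqrt m\,a_\ell R_{r,\ell}^{1/2}.
\end{equation}

\textbf{Step 3 (Summation).} We combine \eqref{eq_step1}--\eqref{eq_cs} with the inequality $R_{r,\ell}^{1/2}\le\sigma_\ell^{1/2}+\sigma_\ell^{-1/2}R_{r,\ell}$. The result is
\[
\|\E\hat\theta_r-\theta_r\|\le Cm_r^3\big(n^{-2\gamma}+2^{-J\gamma}+A_n\big)+Cm_r^2\sum_{\ell=1}^Ja_\ell\sigma_\ell^{-1/2}R_{r,\ell}.
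\]
By Lemma~\ref{lem_weights}, the first term is at most $Cm_r^3\rb$. Multiply by $b_r$ and sum over $r\le r_n$. The second terms add up to $C\,\E\hat Q$. The omitted part of the series \eqref{eq_series} has norm at most $\sum_{r>r_n}b_r\le n^{-1}\sum_rb_re^r\le C/n$. This proves the claim.
\end{proof}

\subsection{Proof of Proposition~\ref{prop_null}}
\begin{proof}
We keep the notation of the previous proof. Under the null, $N$ is independent of $(Z,W)$. Hence $\mu(w)=\E[\psi(\bX)\mid W=w]$ is given by
\[
\mu(w)(t,u)=\lambda_r^{-1}(-\ii t)^r\,e^{\ii tf(w)}\;\E[e^{\ii tN}]\;\E[e^{\ii\langle u,Z\rangle}\mid W=w].
\]
The function $z\mapsto e^{\ii\langle u,z\rangle}$ is $\|u\|_1$-Lipschitz for $\|\cdot\|_\infty$. By (A2) and (R),
\[
|\mu(w)-\mu(w')|(t,u)\le\lambda_r^{-1}|t|^r\big[L|t|+\|u\|_1\{G(w)+G(w')\}\big]\,\|w-w'\|_\infty^s .
\]
For a node without parents this holds with $G=0$. Since $\lambda_{r+1}/\lambda_r=\sqrt{2r+1}/\nu$, it follows that
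\[
\|\mu(w)-\mu(w')\|\le C\sqrt m\,\{1+G(w)+G(w')\}\,\|w-w'\|_\infty^s .
\]
We square this bound and integrate over two independent draws from $P_I$. By \eqref{eq_cell},
\begin{equation}\label{eq_varmu}
P_I\|\mu-P_I\mu\|^2\le Cm\,v(I)^{2\gamma}\,P_I[(1+G)^2].
\end{equation}

Next, $V_I(c)=P_I[\one(U\in c)(\mu-P_I\mu)]$. By the Cauchy--Schwarz inequality,
\[
\sum_{c\in\cC_\ell}\|V_I(c)\|^2\le\max_{c\in\cC_\ell}P_I(U\in c)\cdot P_I\|\mu-P_I\mu\|^2 .
\]
By (A1), the maximum is at most
\[
\min\{1,M2^{-\ell}/P(I)\}\le Mq_\ell K(I),\qquad K(I):=\max\{1,(nP(I))^{-1}\}.
\]
We insert these bounds and \eqref{eq_varmu} into \eqref{eq_R}. H\"older's inequality with exponents $4/3$, $8$ and $8$, followed by Jensen's inequality, gives
\[
R_{r,\ell}\le Cmq_\ell\;\Av\big[v(I)^{8\gamma/3}\big]^{3/4}\;\Av\big[P_I[(1+G)^{16}]\big]^{1/8}\;\Av\big[K(I)^8\big]^{1/8}.
\]
Here $8\gamma/3\le8/9<1$. By Lemma~\ref{lem_win}(v), the first of the three factors is at most $C(m/n)^{2\gamma}$. The second is bounded by Lemma~\ref{lem_win}(ii) and (R). The third is bounded by Lemma~\ref{lem_win}(iii). Therefore
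\[
R_{r,\ell}\le Cm^2q_\ell n^{-2\gamma}\le Cm^2\sigma_\ell .
\]
It follows that $\E\hat Q\le C\sum_rb_rm_r^4A_n\le C\rb$, by Lemma~\ref{lem_weights}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop_sens}}
\begin{proof}
For $g\in\cH$, the definition of $\cH$ gives
\begin{equation}\label{eq_norms}
\|g\|^2_{L_2(\Lambda_1\otimes\Lambda_{j-1})}+\|g(\cdot,0)\|^2_{L_2(\Lambda_1)}=2\|g\|_\cH^2 .
\end{equation}
Replace one record. By Lemma~\ref{lem_stab}(i), $\hat\varphi$ changes by at most $4\sum_rb_rm_r/n$ in $\cH$. The function $\hat\varphi_Z$ changes pointwise by at most $2/n$. For every dataset, $\|\hat\varphi\|_\cH\le\sum_rb_r$ and $|\hat\varphi_Z|\le1$. By \eqref{eq_norms}, $\hat H$ changes by at most $C/n\le C\xi\rb$.

The kernel of $\hat R_{r,\ell}$ is bounded by $4$. So $\hat R_{r,\ell}$ changes by at most $16m_r/n\le16m_r\xi\sigma_\ell$. Hence $\hat Q$ changes by at most $16\xi A_n\sum_rb_rm_r^3\le C\xi\rb$. Summing over the nodes completes the proof.
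\end{proof}

\subsection{Proof of Theorems~\ref{th_prop} and~\ref{th_upper}}
\begin{proof}
\textbf{Step 1 (Privacy).} Adding Laplace noise of scale $\Delta/\xi$ to a statistic of sensitivity at most $\Delta$ gives a $(\xi,0)$-DP output \citep{Dwork2006}. By Proposition~\ref{prop_sens}, this applies to $\tilde T$. If $\epsilon<\infty$, then $e^\xi\le e^\epsilon/(1-\delta)$. For probabilities $\pi_1,\pi_2$, the inequality $\pi_1\le e^\xi\pi_2$ thus implies $\pi_1\le e^\epsilon\pi_2+\delta$. Hence $\tilde T$ is $(\epsilon,\delta)$-DP, and so is its function $\phi_\cG$.

\textbf{Step 2 (Fluctuations).} Let $P\in\cP$. For each node, write $\varphi_Z=\varphi(0,\cdot)$ and put
\[
\cE=\|\hat\varphi-\E\hat\varphi\|_\cH+\|\hat\varphi_Z-\varphi_Z\|_{L_2(\Lambda_{j-1})}+|\hat Q-\E\hat Q|+\rb .
\]
The first term has mean at most $Cn^{-1/2}$ by Lemma~\ref{lem_stab}(ii). The second has mean at most $n^{-1/2}$. By Lemma~\ref{lem_stab}(iii), the standard deviation of $\hat R_{r,\ell}$ is at most $Cm_r^{3/2}\sigma_\ell$. So the third term has mean at most $CA_n$. Altogether, $\E\cE\le C\rb$.

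We have the identity
\[
(\hat\Gamma-\Gamma)(t,u)=(\hat\varphi-\varphi)(t,u)-(\hat\varphi-\varphi)(t,0)\,\hat\varphi_Z(u)-\varphi(t,0)\,(\hat\varphi_Z-\varphi_Z)(u).
\]
Together with \eqref{eq_norms} and Proposition~\ref{prop_bias}, it gives a constant $C_2\ge1$ such that
\begin{equation}\label{eq_master}
|\hat H^j-H^j|\le C_2(\cE^j+\E\hat Q^j),\qquad j=2,\dots,d.
\end{equation}

\textbf{Step 3 (Level).} For $P\in\cP_0$, we have $H^j=0$, and Proposition~\ref{prop_null} gives $0\le\E\hat Q^j\le C\rb$. By \eqref{eq_master} and $|\hat Q^j|\le\E\hat Q^j+\cE^j$, there is a constant $C_1$ with
\begin{equation}\label{eq_C1}
\sup_{P\in\cP_0}\E_P|\tilde T|\le C_1\rb .
\end{equation}
Markov's inequality now proves Theorem~\ref{th_prop}(ii).

\textbf{Step 4 (Power).} Let $P\in\cP$. Since $\hat H^j\ge0$ and $\E\hat Q^j\le\hat Q^j+\cE^j$, inequality \eqref{eq_master} gives
\[
H^j\le C_2(\hat H^j+\hat Q^j)+2C_2\cE^j .
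\]
Summing over $j$, we get $D(P)\le C_2\tilde T+\cE_*$, where
\[
\cE_*=2C_2\sum_j\cE^j+C_2C_0\rb|\zeta|,\qquad\E\cE_*\le C_3\rb .
\]
Suppose that $D(P)\ge(C_1C_2/\alpha+C_3/\beta)\rb$. If the test does not reject, then $\cE_*\ge C_3\rb/\beta$. By Markov's inequality, this has probability at most $\beta$. Theorem~\ref{th_upper} follows.
\end{proof}

\subsection{Proof of Theorem~\ref{th_lower}}
\begin{proof}
Let $\phi\in\Phi_{\alpha,\epsilon,\delta}$, and identify it with its rejection probability. On neighbouring datasets, $\phi$ differs by at most $\min\{1,e^\epsilon-1+\delta\}\le2\xi$. Hence, for any coupling of two random datasets,
\begin{equation}\label{eq_couple}
|\E\phi(\cX_n)-\E\phi(\tilde\cX_n)|\le2\xi\,\E d_{\ham}(\cX_n,\tilde\cX_n).
\end{equation}

Choose a node $j$ with $p$ parents, and write $Y,W,Z$ as before. The uniform law $P_0$ on $[0,1]^d$ belongs to $\cP_0$, with $G^l=1/2$ in (R). Each alternative below has a density that depends only on $(w,y)$, takes values in $[0,2]$, and integrates to one over $y$. Then (A1) holds, the coordinates other than $Y$ are independent and uniform, and $f^l=1/2$ for $l\ne j$. So membership in $\cP$ reduces to (A2) for $f^j$.

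In this proof $\|\cdot\|$ is the norm of $L_2(\Lambda_1\otimes\Lambda_{j-1})$, and $w_1$ is the first coordinate of $w$. Put
\[
\chi(w)=\cos(2\pi w_1),\qquad e_2(t)=\int_0^1e^{\ii t(y-1/2)}\cos(2\pi y)\,\dd y,\qquad k(u)=\E[\chi(W)e^{\ii\langle u,Z\rangle}].
\]
The functions $e_2$ and $k$ are continuous and not identically zero. We will use the formula
\begin{equation}\label{eq_gamma}
\Gamma(t,u)=\E\Big[\E[e^{\ii tN}\mid Z]\,\{e^{\ii\langle u,Z\rangle}-\varphi_Z(u)\}\Big].
\end{equation}

\textbf{Step 1 (The oracle terms).} For $\vartheta\in(0,1]$, let $P_\vartheta$ have density $1+\vartheta\chi(w)\cos(2\pi y)$. Then $f^j=1/2$, and \eqref{eq_gamma} gives $\Gamma(t,u)=\vartheta e_2(t)k(u)$. Hence $P_\vartheta\in\cP$ and $D(P_\vartheta)\gtrsim\vartheta$.

The chi-squared divergence of $P_\vartheta$ from $P_0$ is $\vartheta^2/4$, and their total variation distance is at most $\vartheta/2$. We bound the power in two ways: by the chi-squared divergence of the product measures, and by \eqref{eq_couple} with a maximal coupling of each record. This yields
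\[
\E_{P_\vartheta}\phi\le\alpha+\min\Big\{\tfrac12\big(e^{n\vartheta^2/4}-1\big)^{1/2},\ n\xi\vartheta\Big\}.
\]
Take $\vartheta=\eta\max\{n^{-1/2},(n\xi)^{-1}\}$ with a small constant $\eta>0$. Then the power is less than $1-\beta$. Thus $\rho^*\gtrsim n^{-1/2}+(n\xi)^{-1}$. If $s\ge p/3$, this completes the proof by \eqref{eq_third}. From now on let $s<p/3$.

\textbf{Step 2 (Oscillating alternatives).} Partition $[0,1]^p$ into cubes of side $h$, where $1/h$ is an integer. Let $g(w)$ be $h^{s-1}/6$ times the $\|\cdot\|_\infty$-distance from $w$ to the boundary of its cube. Then $0\le g\le h^s/12$. Attach independent uniform signs to the cubes, and let $\omega(w)$ be the sign of the cube that contains $w$. Let $P_\omega$ have density
\begin{equation}\label{eq_alt}
1+\omega(w)\big\{12g(w)(y-\tfrac12)+\tfrac12\chi(w)\cos(2\pi y)\big\}.
\end{equation}
This density takes values in $[0,2]$, and its regression function is $f^j=1/2+\omega g$. The function $\omega g$ is $(h^{s-1}/6)$-Lipschitz and has oscillation at most $h^s/6$. It is therefore $s$-H\"older with constant $1/6$. So $P_\omega\in\cP$ for every $\omega$.

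\textbf{Step 3 (Separation).} Let $e_a(t)=\int_0^1(y-\frac12)^ae^{\ii t(y-1/2)}\dd y$ for $a=0,1$. Under $P_\omega$,
\[
\E[e^{\ii tN}\mid Z]=e^{-\ii t\omega g}\big[e_0(t)+\omega\{12ge_1(t)+\tfrac12\chi e_2(t)\}\big],
\]
where $\omega$, $g$ and $\chi$ are evaluated at $W$. The average of this expression over the sign is
\[
e_0\cos(tg)-\ii\sin(tg)\{12ge_1+\tfrac12\chi e_2\}=e_0-\tfrac{\ii}2\,t\,e_2\,g\chi+O\big((1+t^2)h^{2s}\big).
\]
The term $e_0$ contributes nothing to \eqref{eq_gamma}. The function $h^{-s}g(w)$ is a fixed bounded periodic function of $w/h$, with some mean $\bar g>0$. For each $u$, Riemann sums therefore give
\[
h^{-s}\,\E\big[g(W)\chi(W)\{e^{\ii\langle u,Z\rangle}-\varphi_Z(u)\}\big]\longrightarrow\bar g\,k(u)\qquad\text{as }h\to0.
\]
Let $\Gamma_\omega$ be the function \eqref{eq_gamma} under $P_\omega$. By dominated convergence, $h^{-s}\E_\omega\Gamma_\omega$ converges in norm to $-\frac\ii2\bar g\,t\,e_2(t)k(u)$, which is nonzero. So there are constants $c_1,h_0>0$ with $\|\E_\omega\Gamma_\omega\|\ge2c_1h^s$ for all $h\le h_0$.

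By \eqref{eq_gamma}, $\Gamma_\omega$ is a sum of $h^{-p}$ independent terms, one for each cube. Each term has norm at most $2h^p$. Hence $\E_\omega\|\Gamma_\omega-\E_\omega\Gamma_\omega\|^2\le4h^p$. For $h\le h_0$, Chebyshev's inequality gives
\begin{equation}\label{eq_sep}
\mathbb P_\omega\{D(P_\omega)<c_1h^s\}\le4c_1^{-2}h^{p-2s}.
\end{equation}

\textbf{Step 4 (Coupling).} Draw $\omega$, and then draw $n$ records from $P_\omega$. Call a record \emph{first} if no record of smaller index has its parent vector in the same cube. Condition on all coordinates other than the responses $Y$. These coordinates are uniform and independent of $\omega$. The responses of the first records depend on distinct signs, and \eqref{eq_alt} averages to one over its sign. So these responses are conditionally independent and uniform.

Replace every other response by a fresh uniform variable. The new dataset has law $P_0^{\otimes n}$. The expected number of changed records is at most $\binom n2h^p$. By \eqref{eq_couple},
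\begin{equation}\label{eq_mix}
\E_\omega\E_{P_\omega}\phi\le\alpha+n^2\xi h^p .
\end{equation}

Take $1/h=\lceil(n^2\xi/\eta)^{1/p}\rceil$ with a small constant $\eta\in(0,1)$. Then $h^p\le n^2\xi h^p\le\eta$ and $h\asymp(n^2\xi)^{-1/p}$. Suppose that $\phi$ has power at least $1-\beta$ on $\cP_1(c_1h^s)$. For small $\eta$ we have $h\le h_0$, and \eqref{eq_sep} and \eqref{eq_mix} give
\[
1-\beta-4c_1^{-2}\eta^{1-2s/p}\le\alpha+\eta .
\]
This is false for small $\eta$, since $\alpha+\beta<1$ and $2s<p$. Hence $\rho^*\ge c_1h^s\gtrsim(n^2\xi)^{-s/p}$. Together with Step~1, this proves the theorem.
\end{proof}

\section{Technical Lemmas}\label{app_lemmas}

\subsection{Lemmas on Window Statistics}

\begin{lemma}[Windows]\label{lem_win}
Let $P\in\cP$ and $8\le m<n$.\\
(i) If $h$ is a bounded Hilbert-valued function of $k\le m$ records, then $\E S_m[h]=\Av[P_I^{\otimes k}h]$.\\
(ii) If $g$ is a function of one record with $\|g\|\le1$, then $\|\Av[P_Ig]-Pg\|\le2m/n$. For any real $g\ge0$, $\Av[P_Ig]\le Pg$.\\
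(iii) $\Av[P(I)^{-8}]\le n^8$.\\
(iv) $\Av[\kappa_\ell(I)]\le2(m+1)2^\ell/n$ for every $\ell\ge0$.\\
(v) For $0<a<1$, $\Av[v(I)^a]\le C_a(m/n)^a$, where $C_a$ depends only on $a$.
\end{lemma}

\begin{proof}
(i) The law of $U$ is continuous. Condition on $U_{(i)}$, on $U_{(i+m+1)}$, and on the set of indices of the $m$ records between them. These records are then i.i.d.\ with law $P_{I_i}$. Since $\bar h$ is symmetric, the $i$th summand has conditional mean $P_{I_i}^{\otimes k}h$.

(ii) We have $S_m[g]=n^{-1}\sum_{i=1}^n\pi_ig(\bX_{(i)})$, where $m\pi_i$ is the number of windows that contain position $i$. The weights $\pi_i$ lie in $[0,1]$, and all but at most $2m$ of them equal one. Now apply (i). For unbounded $g\ge0$, use monotone convergence.

(iii) The variable $P(I_i)$ is a sum of $m+1$ uniform spacings, so its law is $\mathrm{Beta}(m+1,n-m)$. Hence
\[
\E P(I_i)^{-8}=\prod_{k=1}^8\frac{n+1-k}{m+1-k}\le n^8 .
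\]

(iv) If a cell meets $I_i$ without containing it, then $I_i$ contains an endpoint of that cell. There are $2^\ell$ cells, each with two endpoints. Every point lies in at most $m+1$ of the intervals $I_i$. Thus $\sum_i\kappa_\ell(I_i)\le2(m+1)2^\ell$.

(v) If $v(I)=2^{-\ell}$, then $\kappa_{\ell+1}(I)\ge1$. By (iv),
\[
\Av[v(I)^a]\le\sum_{\ell\ge0}2^{-\ell a}\min\{1,\,4(m+1)2^\ell/n\}.
\]
We split the sum at $2^\ell=n/m$. Both parts are bounded by geometric series of order $(m/n)^a$.
\end{proof}

\begin{lemma}[Stability]\label{lem_stab}
Let $h$ be a Hilbert-valued function of at most $m<n$ records, with $\|h\|\le B$.\\
(i) For any dataset, replacing one record changes $S_m[h]$ by at most $4mB/n$.\\
(ii) For i.i.d.\ records, $\E\|S_m[h]-\E S_m[h]\|^2\le4m^2B^2/n$.\\
(iii) For $P\in\cP$, $\Var(\hat R_{r,\ell})\le128Mm_r^3q_\ell/n$.
\end{lemma}

\begin{proof}
Write $S=S_m[h]$. Let $S^{(-a)}$ be the same statistic after record $a$ is deleted, still normalized by $n$. The deletion removes at most $m$ windows and creates at most $m-1$ new ones. Hence $\|S-S^{(-a)}\|\le2mB/n$. Two datasets that differ only in record $a$ have the same $S^{(-a)}$. This proves (i).

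The Efron--Stein inequality \citep[Theorem~3.1]{BLM2013} states that $\Var(S)\le\sum_a\E(S-S^{(-a)})^2$ for a real function $S$ of independent variables, whenever $S^{(-a)}$ does not depend on the $a$th variable. It extends to Hilbert-valued $S$ by summing over coordinates. This gives (ii).

For (iii), we have $B=4$ and $m=m_r$. Every window affected by deleting record $a$ consists of records fewer than $m$ positions away from it. The affected summands all vanish unless two of these records lie in one cell of $\cC_\ell$. Cells are intervals, so in that case two consecutive records in this range lie in one cell.

Let $K_\ell$ be the number of consecutive pairs that lie in one cell. Each such pair is in the range of at most $2m$ records. Moreover, by (A1),
\[
\E K_\ell\le\min\{n,\,n^2M2^{-\ell}\}\le Mnq_\ell .
\]
The Efron--Stein inequality now gives $\Var(\hat R_{r,\ell})\le(8m/n)^2\cdot2m\cdot Mnq_\ell$, as claimed.
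\end{proof}

\subsection{Lemma on the Weights}

\begin{lemma}[Summing Over Scales]\label{lem_weights}
If $n\xi\ge1$, then $n^{-2\gamma}+2^{-J\gamma}+A_n\le C\rb$.
\end{lemma}

\begin{proof}
First note that
\begin{equation}\label{eq_third}
(n^2\xi)^{-1/3}=(n^{-1/2})^{2/3}\{(n\xi)^{-1}\}^{1/3}\le n^{-1/2}+(n\xi)^{-1}.
\end{equation}
Hence $(n^2\xi)^{-\gamma}\le\rho_n$, whether $\gamma=s/p$ or $\gamma=1/3$. Both $n^{-2\gamma}$ and $2^{-J\gamma}$ are at most $(n^2\xi)^{-\gamma}$. It remains to bound $A_n$.

We treat the three parts of $\sigma_\ell$ separately, using $0<\gamma<1/2$ and $n\le2^J\le2n^2\xi\le2n^2$. The first part contributes
\[
\sum_\ell a_\ell q_\ell^{1/2}n^{-\gamma}=n^{-\gamma}\sum_\ell2^{-\ell\gamma}\min\{1,2^\ell/n\}^{1/2}\lesssim n^{-2\gamma}.
\]
The third part contributes
\[
\sum_\ell a_\ell(n\xi)^{-1/2}=(n^2\xi)^{-1/2}\sum_{\ell\le J}2^{\ell(1/2-\gamma)}\lesssim(n^2\xi)^{-\gamma}.
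\]
The second part contributes
\[
\sum_\ell a_\ell(q_\ell/n)^{1/4}=n^{-3/4}\sum_{2^\ell\le n}2^{\ell(1/2-\gamma)}+n^{-1/2}\sum_{n<2^\ell\le2^J}2^{\ell(1/4-\gamma)}.
\]
The first term on the right is $O(n^{-\gamma-1/4})$. The second term is $O(n^{-\gamma-1/4})$ if $\gamma>1/4$, is $O(n^{-2\gamma})$ if $\gamma<1/4$, and is $O(n^{-1/2}\log n)$ if $\gamma=1/4$. The last case occurs exactly when $s=p/4$. Finally, $n^{-\gamma-1/4}\le\max\{n^{-2\gamma},n^{-1/2}\}$. This completes the proof.
\end{proof}

\end{appendices}
\end{document}
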